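# A Short Proof of Improvement and Convergence for Quasigradient Methods in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional and projection quasigradient methods are considered for a smooth optimal control problem with a convex compact control set and uniformly bounded trajectories. As in the original work of Wang, Li and Srochko, the feedback systems of the methods are assumed solvable. Their three theorems are derived, for both methods at once, from a single first-order descent estimate. With exact line search, the discrepancy of the differential maximum principle is shown to tend to zero in the general nonlinear problem, and the iterates form a minimizing sequence whenever the functional is convex.

**Key words:** quasigradient; descent estimate; differential maximum principle; convergence

## 1 Introduction

A gradient method of optimal control computes its direction along the old trajectory. The quasigradient methods of Wang, Li and Srochko [1] compute it in feedback form along the new one, so that the direction itself depends on the step $\alpha$. Three theorems are stated in [1]: local improvement in the nonlinear problem, convergence of the discrepancy in the linear-quadratic (LQ) problem, and convergence of the functional in the convex LQ-problem. The first is obtained from a second-order increment formula, quoted from [2], and from a two-sided estimate for an $\alpha$-dependent discrepancy, proved separately for each method. The second is given without proof. The third rests on the second and again needs a separate argument for each method.

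In this paper all three theorems follow in a few lines from one estimate, Lemma 2 below. The second-order formula, the $\alpha$-dependent discrepancy and the separate convergence arguments are not needed. The only property of the auxiliary control that we use is the elementary inequality (10), which the two methods share.

The ingredients have known sources. Lemma 1 is the classical gradient formula, proved here with a uniform remainder. The conditional gradient method with an inexact gradient is analysed in [3,4], and projection is treated as approximate linear optimization in [5]. Testing a quadratic model along a segment is a standard device, see for example [6]. Our contribution is to use these ideas to shorten the theory of [1]. Quasigradient methods are also the subject of [7,8], and convergence of nonlocal methods in the convex LQ-problem is studied in [9]. The full texts of [7–9] were not available to us, so our comparison of proofs refers to [1].

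The problem is

$$\Phi(u)=\varphi(x(t_1))+\int_T F(x,u,t)\,dt\to\min,\quad u\in V, \tag{1}$$

$$\dot x=f(x,u,t),\quad x(t_0)=x^0,\quad t\in T=[t_0,t_1], \tag{2}$$

$$V=\{u\in PC(T):\ u(t)\in U,\ t\in T\}, \tag{3}$$

where $PC$ stands for piecewise continuous and $U\subset\mathbb R^r$ is a convex compact set of diameter $d$.

Throughout, $\varphi\in C^2(\mathbb R^n)$, and $F,f$ are continuous on $\mathbb R^n\times U\times T$ together with their first and second derivatives in $x$ and their first derivatives in $u$. Every $u\in V$ has a unique trajectory $x(t,u)$ on $T$, and all these trajectories lie in one closed ball $X$. These are the hypotheses of [1], except that the Lipschitz condition on $F_u,f_u$ is dropped.

## 2 The methods and the improvement property

Put $H(\psi,x,u,t)=\langle\psi,f(x,u,t)\rangle-F(x,u,t)$. For $u\in V$ write $x(t)=x(t,u)$, and define $\psi(t)$, $\Psi(t)$ by

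$$\dot\psi=-H_x,\qquad \psi(t_1)=-\varphi_x(x(t_1)), \tag{4}$$

$$\dot\Psi=-f_x^{\mathrm T}\Psi-\Psi f_x-H_{xx},\qquad \Psi(t_1)=-\varphi_{xx}(x(t_1)). \tag{5}$$

Derivatives written without arguments are taken along $\psi(t),x(t),u(t)$. Equations (4), (5) are linear, and their data are bounded independently of $u$. Hence so are $\psi$ and then $\Psi$.

The quasigradient and the antigradient are

$$q(y,t)=H_u\big(\psi(t)+\Psi(t)(y-x(t)),\,y,\,u(t),\,t\big),\qquad g(t)=q(x(t),t)=H_u .$$

The auxiliary control is given by one of two rules.

1) Conditional quasigradient method:

$$\bar u(y,t)\in\operatorname*{Arg\,max}_{v\in U}\ \langle q(y,t),v\rangle . \tag{6}$$

2) Projection quasigradient method, with $P_U$ the Euclidean projection on $U$:

$$\bar u(y,t)=P_U\big(u(t)+q(y,t)\big). \tag{7}$$

For $\alpha\in[0,1]$ the new control $u_\alpha$ is found from the feedback system

$$u_\alpha(t)=u(t)+\alpha\big(\bar u(x_\alpha(t),t)-u(t)\big),\qquad \dot x_\alpha=f(x_\alpha,u_\alpha,t),\quad x_\alpha(t_0)=x^0. \tag{8}$$

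As in [1], we assume that whenever the method is applied, (8) has a solution on $T$ with $u_\alpha\in V$ for each $\alpha$ (see also the Remark below). If the maximizer or the solution is not unique, any choice is allowed.

We measure non-optimality in both methods by the same quantity

$$\delta(u)=\int_T\max_{v\in U}\langle g(t),v-u(t)\rangle\,dt\ \ge 0. \tag{9}$$

It is bounded on $V$. It vanishes exactly when $u$ satisfies the differential maximum principle (DMP), that is, when $u(t)$ maximizes $\langle g(t),\cdot\rangle$ over $U$ for almost all $t$.

Both rules satisfy, at every $(y,t)$,

$$\langle q,\bar u-u\rangle\ \ge\ \langle q,v-u\rangle-\tfrac12\|v-u\|^2,\qquad v\in U. \tag{10}$$

For (6) this is immediate. For (7), expand the nearest-point inequality $\|\bar u-u-q\|^2\le\|v-u-q\|^2$ and discard $\|\bar u-u\|^2$ on the left.

The discrepancy used in [1] is $\delta_0(u)=\int_T\langle g(t),\bar u(x(t),t)-u(t)\rangle\,dt$. By (10) with $v=u$ and by (9), for either rule,

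$$0\le\delta_0(u)\le\delta(u). \tag{11}$$

Below, the symbols $O(\alpha)$, $o(\alpha)$, $o(1)$ refer to $\alpha\to0$ and are *uniform*: their bounds depend only on $\alpha$ and the data of the problem.

**Lemma 1** Let $u,w\in V$ and $\|w(t)-u(t)\|\le\alpha d$ on $T$. Then $x(t,w)-x(t,u)=O(\alpha)$ and

$$\Phi(w)-\Phi(u)=-\int_T\langle g,w-u\rangle\,dt+o(\alpha). \tag{12}$$

**Proof** Put $y=x(\cdot,w)$ and $z=y-x$. On the convex compact set $X\times U$ the function $f$ is Lipschitz, uniformly in $t$. Gronwall's inequality therefore gives

$$\|z(t)\|\le C\int_T\|w-u\|\,dt=O(\alpha). \tag{13}$$

By (4) and the definition of $H$,

$$\frac{d}{dt}\langle\psi,z\rangle=H(\psi,y,w,t)-H(\psi,x,u,t)-\langle H_x,z\rangle+F(y,w,t)-F(x,u,t).$$

Since $H_x,H_u$ are uniformly continuous on compact sets, the mean value theorem shows that the first three terms on the right sum to $\langle g,w-u\rangle+o(\alpha)$. Likewise

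$$\langle\psi(t_1),z(t_1)\rangle=\varphi(x(t_1))-\varphi(y(t_1))+o(\alpha).$$

Integration over $T$, with $z(t_0)=0$, yields (12).

**Lemma 2** There are a constant $K>0$ and a function $\omega(\alpha)\to0$ $(\alpha\to0)$, depending only on the data of the problem, such that for both methods

$$\Phi(u)-\Phi(u_\alpha)\ \ge\ \alpha\Big(\frac{\delta(u)^2}{2K}-\omega(\alpha)\Big),\qquad u\in V,\quad \alpha\in(0,1]. \tag{14}$$

**Proof** Take $K>0$ with $K\ge d^2(t_1-t_0)$ and $K\ge\sup_V\delta$, and put $s=\delta(u)/K\in[0,1]$. Denote by $q_\alpha,\bar u_\alpha$ the values of $q,\bar u$ at $(x_\alpha(t),t)$. Lemma 1 with $w=u_\alpha$ gives $x_\alpha-x=O(\alpha)$ and

$$\Phi(u)-\Phi(u_\alpha)=\alpha\int_T\langle g,\bar u_\alpha-u\rangle\,dt+o(\alpha). \tag{15}$$

For $v\in U$, apply (10) with the test point $u+s(v-u)\in U$:

$$\langle q_\alpha,\bar u_\alpha-u\rangle\ \ge\ s\langle q_\alpha,v-u\rangle-\tfrac12s^2d^2 .$$

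As $\psi,\Psi$ are bounded and $H_u$ is uniformly continuous on compact sets, $q_\alpha=g+o(1)$. So we may replace $q_\alpha$ by $g$ on both sides, with a total error at most $2d\|q_\alpha-g\|=o(1)$. Maximizing over $v$ at each $t$ and integrating, we get

$$\int_T\langle g,\bar u_\alpha-u\rangle\,dt\ \ge\ s\,\delta(u)-\tfrac12Ks^2-o(1)=\frac{\delta(u)^2}{2K}-o(1).$$

Substitution in (15) proves (14).

**Remark** No proof in this paper uses piecewise continuity. If (8) yields only a measurable $u_\alpha$, enlarge $V$ to all measurable $U$-valued controls. Each of these is an $L^1$-limit of $U$-valued step functions, whose trajectories converge uniformly by the inequality in (13). Thus it has a trajectory in $X$, unique because $f$ is locally Lipschitz in $x$, and $\inf_V\Phi$ is unchanged.

**Theorem 1** Let $u\in V$ violate DMP in the problem (1)–(3). Then, for both methods, $\Phi(u_\alpha)<\Phi(u)$ for all sufficiently small $\alpha>0$.

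**Proof** We have $\delta(u)>0$, so the right side of (14) is positive for small $\alpha$.

## 3 The LQ-problem and convergence

In the LQ-problem

$$\varphi=\langle c,x\rangle+\tfrac12\langle x,Dx\rangle,\qquad F=b_0+\langle a,x\rangle+\tfrac12\langle x,Qx\rangle,\qquad f=Ax+b,$$

where $D,Q$ are symmetric, and $b_0,a,Q,A,b$ are functions of $(u,t)$ affine in $u$. Here $H$ is affine in $u$, so DMP coincides with the maximum principle.

For completeness we verify the nonlocal improvement property found in [1]. Theorems 1–3 do not depend on it. Identity (16) is the LQ case of Srochko's formula [2], and the calculation follows Krotov's technique [10].

**Proposition** In the LQ-problem, for both methods, $\Phi(u_\alpha)\le\Phi(u)$ for every $\alpha\in[0,1]$.

**Proof** For $w\in V$ put $y=x(\cdot,w)$, $z=y-x$ and $e=f(y,w,t)-f(y,u,t)$. Then $\dot z=Az+e$, with $A,Q$ evaluated at $(u(t),t)$ here and below. The matrix $\Psi$ is symmetric, because $\Psi^{\mathrm T}$ also solves (5). Let $S=\langle\psi,z\rangle+\frac12\langle\Psi z,z\rangle$. By (4), (5) the terms containing $A$ cancel in $\dot S$, and

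$$\dot S=\langle\psi+\Psi z,e\rangle+\langle F_x,z\rangle+\tfrac12\langle Qz,z\rangle=\langle q(y,t),w-u\rangle+F(y,w,t)-F(x,u,t).$$

The last equality uses that $F$ is quadratic in $x$ and $H$ is affine in $u$. Since $S(t_0)=0$ and $S(t_1)=\varphi(x(t_1))-\varphi(y(t_1))$, integration gives

$$\Phi(u)-\Phi(w)=\int_T\langle q(y(t),t),w-u\rangle\,dt. \tag{16}$$

For $w=u_\alpha$ the integrand is nonnegative, by (10) with $v=u$.

Now return to the general problem (1)–(3). Starting from $u^1\in V$, iterate either method with the step rule of [1], where the minimum is assumed to be attained:

$$u^{k+1}=u^k_{\alpha_k},\qquad \alpha_k\in\operatorname*{Arg\,min}_{\alpha\in[0,1]}\Phi(u^k_\alpha). \tag{17}$$

**Theorem 2** In the problem (1)–(3), and in particular in the LQ-problem, the sequence (17) satisfies $\delta(u^k)\to0$ and $\delta_0(u^k)\to0$ as $k\to\infty$.

**Proof** The step $\alpha=0$ is allowed, so $\Phi(u^k)$ is nonincreasing. It is bounded below, hence $\Phi(u^k)-\Phi(u^{k+1})\to0$. For fixed $\alpha\in(0,1]$, (14) and (17) give

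$$\frac{\delta(u^k)^2}{2K}\le\frac{\Phi(u^k)-\Phi(u^{k+1})}{\alpha}+\omega(\alpha).$$

Take the upper limit as $k\to\infty$, and then let $\alpha\to0$. Thus $\delta(u^k)\to0$, and (11) gives $\delta_0(u^k)\to0$.

The convex LQ-problem is the case

$$f=A(t)x+B(t)u+c(t),\qquad F=\langle b(t),u\rangle+\langle a(t),x\rangle+\tfrac12\langle x,Q(t)x\rangle,$$

with $\varphi$ as above, $D\ge0$ and $Q(t)\ge0$. Its trajectory is affine in the control, and $\varphi,F$ are convex. Therefore $\Phi$ is convex on $V$.

**Theorem 3** If $\Phi$ is convex on $V$, in particular in the convex LQ-problem, the sequence (17) is minimizing: $\Phi(u^k)\to\inf_V\Phi$.

**Proof** For $u,w\in V$, convexity, (12) and (9) give

$$\Phi(u)-\Phi(w)\le\lim_{\alpha\downarrow0}\frac{\Phi(u)-\Phi(u+\alpha(w-u))}{\alpha}=\int_T\langle g,w-u\rangle\,dt\le\delta(u).$$

Hence $0\le\Phi(u^k)-\inf_V\Phi\le\delta(u^k)$, which tends to zero by Theorem 2.

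## 4 Conclusion

Local improvement and convergence of the quasigradient methods rest on two facts: the quasigradient tends uniformly to the antigradient as $\alpha\to0$, and the auxiliary control satisfies (10). Theorems 1–3 use nothing about $\Psi$ except its boundedness. Equation (5) itself is needed only for nonlocal improvement in the LQ-problem.

Solvability of (8) and attainment of the minimum in (17) remain assumptions, as in [1]. Under them, the three theorems of [1] hold without the Lipschitz condition, the second extends to the nonlinear problem, and the third extends to any convex functional of the form (1).
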